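# Past the Center Point: Low Degree Helps, Few Features Do Not

Claude

*Autonomous unpublished manuscript*

**Abstract.** When linear classifiers in $\mathbb R^n$ are learned under a log-concave posterior, the error of the *Bayes Point Machine* on every instance is at most $e-1$ times the Bayes error [1]. We ask how much more complicated a classifier must be to improve this factor. For classifiers that are arbitrary functions of $k$ linear features, such as committees of $k$ linear classifiers, the worst-case factor is at least $e-1-e(k+1)/n$. For arbitrary functions of $k$ features, the gain of order $k/n$ is attainable up to a factor $\ln^2(en/k)$ when $C\ln^2(2n)\le k\le n$. Polynomial classifiers behave differently. Degree two gains nothing as $n\to\infty$, degree three gains a constant, and a degree depending only on $\varepsilon$ achieves the factor $1+\varepsilon$. Degree $O(K\varepsilon^{-1}\ln(2/\varepsilon))$ suffices, where $K=O(\ln 2n)$ is the Poincaré constant of the whitened posterior. In the worst case, degree $\Omega(\varepsilon^{-1/3})$ is necessary.

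## 1 Introduction

We consider Bayesian learning of linear classifiers. The target $\theta\in\mathbb R^n$ gives the instance $x$ the label $\operatorname{sign}(\theta\cdot x)$, and our knowledge of $\theta$ is a log-concave posterior $\nu$. The Bayes classifier predicts the more probable label. It is optimal, but it holds a new vote over the whole posterior for each instance. We would like a simple classifier that is almost as good on every instance.

Herbrich, Graepel and Campbell [2] proposed the *Bayes Point Machine* (BPM), which predicts with the center of gravity of $\nu$. Gilad-Bachrach, Navot and Tishby [1] proved that its error never exceeds $e-1$ times the Bayes error. Their proof rests on the inequality of Grünbaum [3] and of Caplin and Nalebuff [4].

The loss comes from skewness. The Bayes classifier follows the median of $\theta\cdot x$, while the BPM follows its mean. If $\theta\cdot x$ is an exponential variable shifted to have a slightly positive mean, then the BPM predicts $+1$, although the label is $-1$ with probability nearly $1-1/e$.

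Two remedies suggest themselves. One can combine several linear classifiers, or one can use a polynomial decision surface. Our problem is to find how far each remedy can lower the factor $e-1$ in high dimension.

### 1.1 The results of this paper

Theorem 1 shows that polynomials remove almost all of the loss. For every log-concave posterior, some polynomial of degree $O(K\varepsilon^{-1}\ln(2/\varepsilon))$ has at most $1+\varepsilon$ times the Bayes error on all instances simultaneously. Here $K$ is the Poincaré constant of the whitened posterior. Klartag [5] proved that $K=O(\ln 2n)$. Recent preprints announce the Kannan–Lovász–Simonovits conjecture $K=O(1)$ (see [6, section 10.1]), which would remove $n$ from this bound. We do not rely on them. We show separately, without a rate, that a degree depending on $\varepsilon$ alone suffices.

Theorem 2 shows that degree $\Omega(\varepsilon^{-1/3})$ can be necessary, already in the plane. Theorem 3 shows that the obvious extension of the BPM, which uses the first $d$ moments of the posterior, needs $d\ge\exp(\Omega(\varepsilon^{-1/3}))$. The classifier of theorem 1 escapes this bound by using the moments of a different distribution.

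Combining linear classifiers is much less effective. By theorem 4, no function of $o(n)$ linear features improves $e-1$ by a constant when the posterior is uniform on a simplex. Theorem 5 gives a nearly matching upper bound for $C\ln^2(2n)\le k\le n$ features. Corollary 1 identifies three as the least degree that improves $e-1$ uniformly in the dimension.

It is classical that $1/e$ is asymptotically the best constant for the center of gravity [3]. Myroshnychenko, Ryabogin, Tatarko and Yaskin [7] recently proved a sharp spherical version. Gilad-Bachrach and Burges [8] studied the selection of a single deep classifier. By the theorem of Vapnik and Chervonenkis [9], a majority of $O(n/\varepsilon^2)$ posterior samples achieves the factor $1+\varepsilon$. Theorem 4 shows that order $n$ members are needed for any constant improvement at all.

Kalai, Klivans, Mansour and Servedio [10] and Kane, Klivans and Meka [11] used polynomial approximation and moment matching under log-concave distributions. There the distribution is on the instances, and the guarantee is an average over them. Our argument without a rate applies their idea to the posterior. The slow convergence in theorem 3 reflects a known feature of approximation with the weight $e^{-|y|}$ [12]. The fast rate uses the forward-backward decomposition of Lyons and Zheng [13].

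Section 2 treats polynomial classifiers, section 3 treats classifiers with few features, and section 4 discusses what remains open. The results we quote are stated in appendices A and B.

### 1.2 Preliminaries and Notation

A *posterior* is a probability measure $\nu$ on $\mathbb R^n$ with a log-concave density. Let $\theta\sim\nu$ and $p(x)=\Pr[\theta\cdot x>0]$. The *ratio* of a classifier $h:\mathbb R^n\to\{\pm1\}$ is

$$\rho(h)=\sup_{x\ne0}\frac{\Pr[h(x)\ne\operatorname{sign}(\theta\cdot x)]}{\min(p(x),1-p(x))},$$

with $0/0=1$ and $\operatorname{sign}0=-1$. This is the reciprocal of the *Bayes Depth* of [1]. A bound on $\rho$ bounds the ratio of generalization errors under every distribution of instances. For $0<a\le1/2$,

$$h(x)=1\text{ and }h(-x)=-1\text{ whenever }p(x)>1-a\quad\Longrightarrow\quad\rho(h)\le\frac{1-a}{a}.\tag{1}$$

The substitution $\theta\mapsto A\theta$, $x\mapsto A^{-\top}x$ preserves labels, degrees and numbers of features. In the upper bounds we therefore assume that $\nu$ is *whitened*: $\theta=\mu+X$, where $X$ has mean zero and covariance $I$. We write $K$ for the least constant such that $\operatorname{Var}f(X)\le K\,E|\nabla f(X)|^2$ for all smooth $f$. Linear functions show that $K\ge1$.

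The letters $c,C$ denote positive absolute constants whose values may change, and $\|Y\|_j=(E|Y|^j)^{1/j}$. We will twice use the elementary inequality

$$\min(e^z,3)\le1+z+z^2\qquad(z\in\mathbb R).\tag{2}$$

## 2 Polynomial Classifiers

A *classifier of degree $d$* has the form $\operatorname{sign}P(x)$, where $P$ is a polynomial of degree at most $d$. The BPM has degree one.

### 2.1 Generalization Bounds for Polynomial Classifiers

**Theorem 1.** *Let $0<\varepsilon\le1$ and let $\nu$ be a posterior on $\mathbb R^n$. There is an odd homogeneous polynomial $P$ with $\rho(\operatorname{sign}P)\le1+\varepsilon$ and*

$$\deg P\le\min\left\{\frac{CK}{\varepsilon}\ln\frac2\varepsilon,\ d_0(\varepsilon)\right\},$$

*where $d_0(\varepsilon)<\infty$ depends on neither $n$ nor $\nu$.*

The proof has three steps. We first replace each vote $\operatorname{sign}(\theta\cdot x)$ by a smooth vote. We then move the voters slightly, so that their distribution has Gaussian tails in all directions. Finally, we replace the smooth vote by its Taylor polynomial.

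Let $V$ have density $g$ proportional to $(\sin(v/4)/v)^4$. Then $V$ is symmetric, $EV^2=12$, and the Fourier transform of $g$ is supported in $[-1,1]$. The smooth vote is

$$\psi(y)=E\operatorname{sign}(y+V)=2\int_0^yg.$$

This function is odd, and Fourier inversion gives $|\psi^{(j)}|\le1$ for all $j\ge1$.

**Lemma 1.** *Let $0<t\le1/8$ and $R=100/\sqrt t$. If $Y$ has a log-concave density, $EY^2=1$ and $\Pr[Y>0]\ge1/2+t$, then $E\psi(RY)\ge t$.*

*Proof.* Let $m$, $\sigma^2$ and $F$ be the mean, variance and distribution function of $Y$. With $V$ independent of $Y$, we have $E\psi(RY)=1-2\Pr[Y+V/R\le0]$. There are two cases.

Suppose that $\sigma\le1/10$. Then $|m|>0.99$ and $\Pr[|Y-m|\ge1/2]\le1/25$, so $m$ must be positive. By Chebyshev's inequality,

$$\Pr[Y+V/R\le0]\le\frac1{25}+\frac{12}{(0.49R)^2}\le\frac14,$$

which suffices.

Suppose that $\sigma>1/10$. Choose $y_0\ge0$ with $F(y_0)=1/2-t\ge3/8$. By (A2), $a=F'(y_0)/F(y_0)\le27$. Since $\ln F$ is concave and $F\le1$, inequality (2) gives

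$$F(y_0+v)\le F(y_0)(1+av+a^2v^2)\qquad(v\in\mathbb R).$$

Therefore

$$\Pr[Y+V/R\le0]\le EF(y_0-V/R)\le\left(\frac12-t\right)\left(1+\frac{12\cdot27^2}{R^2}\right)\le\frac12-\frac t2.\qquad\square$$

For a single instance, we could obtain Gaussian tails by truncating $\theta\cdot x$. However, the truncated variable is not linear in $x$, so its moments are not polynomials in $x$. The next lemma provides a substitute that is linear in $x$.

**Lemma 2.** *Let $0<\delta<1$ and $T=2K\ln(1/\delta)$. There is a random vector $S$, defined jointly with $X$, such that for all $x\in\mathbb R^n$ and $j\ge1$,*

$$\|(X-S)\cdot x\|_2\le3\delta|x|,\qquad\|S\cdot x\|_j\le\sqrt{2Tj}\,|x|.$$

*Proof.* Let $X_0=X+\delta Z$, where $Z$ is an independent standard Gaussian vector. Its density is $e^{-U}$, with $U$ smooth and $0\preceq\nabla^2U\preceq\delta^{-2}I$. Its Poincaré constant is at most $K+\delta^2\le2K$. Run the stationary diffusion

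$$dX_s=-\nabla U(X_s)\,ds+\sqrt2\,dB_s$$

from $X_0$, and put

$$S=X_0-E[X_T\mid X_0].$$

By the variance decay in (A5),

$$E\big(E[X_T\cdot x\mid X_0]\big)^2\le e^{-T/K}(1+\delta^2)|x|^2\le2\delta^2|x|^2.$$

Since $X-S=E[X_T\mid X_0]-\delta Z$, the first claim follows.

For the second claim we follow Lyons and Zheng [13]. Let

$$N=X_T-X_0+\int_0^T\nabla U(X_s)\,ds,\qquad N'=X_0-X_T+\int_0^T\nabla U(X_s)\,ds.$$

The vector $N=\sqrt2B_T$ is Gaussian with covariance $2TI$. The vector $N'$ is the same function of the reversed path, so by reversibility it has the same law. Now $S=\frac12E[N'-N\mid X_0]$. The inequalities of Jensen and Minkowski give

$$\|S\cdot x\|_j\le\|N\cdot x\|_j\le\sqrt{2Tj}\,|x|.\qquad\square$$

*Proof (of theorem 1).* Set $t=\varepsilon/8$, $R=100/\sqrt t$ and $\delta=t/(9R)$. Take $S$ and $T$ from lemma 2. Let $j$ be the least even integer with $j\ge8e^4R^2T$, and let $d=j-1$. Thus $d\le CK\varepsilon^{-1}\ln(2/\varepsilon)$.

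Let $q$ be the Taylor polynomial of $\psi$ at zero of degree $d$. It is odd, and $|\psi(y)-q(y)|\le|y|^j/j!$. Write $\|x\|_\nu^2=E(\theta\cdot x)^2=(\mu\cdot x)^2+|x|^2$, and define

$$P(x)=\|x\|_\nu^{\,d}\;E\,q\!\left(\frac{R\,(\mu+S)\cdot x}{\|x\|_\nu}\right).\tag{3}$$

Since $d$ and $q$ are odd, only nonnegative even powers of $\|x\|_\nu$ occur when (3) is expanded. Hence $P$ is a homogeneous polynomial of degree $d$.

Suppose that $p(x)\ge1/2+t$, and scale $x$ so that $\|x\|_\nu=1$. Put $Y=\theta\cdot x$ and $\tilde Y=(\mu+S)\cdot x$. Since $\psi$ is 1-Lipschitz, the two lemmas give

$$E\psi(R\tilde Y)\ge E\psi(RY)-3R\delta\ge2t/3.$$

Moreover $\|\tilde Y\|_j\le1+\sqrt{2Tj}\le2\sqrt{2Tj}$. Using $j!\ge(j/e)^j$, we obtain

$$E|\psi(R\tilde Y)-q(R\tilde Y)|\le\left(2eR\sqrt{2T/j}\right)^j\le e^{-j}\le t/3.$$

Thus $P(x)>0$ and $P(-x)<0$. By (1), the ratio is at most $(1+2t)/(1-2t)\le1+\varepsilon$.

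It remains to find $d_0(\varepsilon)$. By (A2), there are absolute constants $c_0,C_0$ such that $Ee^{c_0|Y|}\le C_0$ for every log-concave $Y$ with $EY^2=1$.

The functions $q(y)e^{-c_0|y|}$, with $q$ a polynomial, are uniformly dense among the continuous functions vanishing at infinity. Indeed, suppose a finite signed measure $\lambda$ annihilates them. Then the Fourier transform of $e^{-c_0|y|}\lambda$ is analytic in a strip and has all derivatives zero at the origin, so $\lambda=0$.

Hence some polynomial $q$, depending only on $\varepsilon$, satisfies

$$|\psi(Ry)-q(Ry)|\le\frac{t}{2C_0}e^{c_0|y|}\qquad(y\in\mathbb R).$$

Its odd part satisfies the same bound. Use this odd part in (3), with $S=X$ and with $d$ equal to its degree. Lemma 1 gives $P(x)\ge t/2$ whenever $\|x\|_\nu=1$ and $p(x)\ge1/2+t$. We conclude by (1) as before. $\square$

### 2.2 Lower Bounds

The degree in theorem 1 must grow at least as a power of $1/\varepsilon$.

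**Theorem 2.** *For all $n\ge2$ and $d\ge1$ there is a posterior, uniform on a convex body in the unit ball of $\mathbb R^n$, for which every classifier of degree $d$ has ratio at least $1+2/(d+2)^3$.*

The example is a slightly rippled disk.

*Proof.* It suffices to treat $n=2$. For larger $n$, take a product with a cube and consider instances in the first two coordinates. Scaling puts the body in the unit ball.

Let $m\in\{d+1,d+2\}$ be odd, and let $b=2/(m^2+2)$. Consider the body whose radial function is $\sqrt{r(\varphi)}$, where $r(\varphi)=1+b\cos m\varphi$. It is convex, because $u=r^{-1/2}$ satisfies

$$u+u''\ge r^{-3/2}(r-r''/2)=r^{-3/2}(1+\cos m\varphi)\ge0.$$

For a unit vector $x$ at angle $\alpha$,

$$p(x)=\frac1{2\pi}\int_{\alpha-\pi/2}^{\alpha+\pi/2}r(\varphi)\,d\varphi=\frac12+t\sin\frac{m\pi}2\cos m\alpha,\qquad t=\frac b{\pi m}.$$

Thus the Bayes label alternates along the $2m$ angles $\alpha=i\pi/m$, and this set of instances is closed under $x\mapsto-x$.

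Suppose that $\operatorname{sign}P$ agreed with the Bayes label at all of them. Then $P(x)-P(-x)$ would have $2m$ sign changes on the circle. This is impossible for a trigonometric polynomial of degree at most $d<m$. Hence

$$\rho\ge\frac{1+2t}{1-2t}\ge1+\frac8{\pi m(m^2+2)}\ge1+\frac2{(d+2)^3}.\qquad\square$$

The BPM uses only the first moment of the posterior. The next theorem shows that adding higher moments of the posterior cannot give the rate of theorem 1.

**Theorem 3.** *For every $d\ge1$ there are two posteriors on $\mathbb R$ with the same first $d$ moments, for which $\Pr[\theta>0]$ equals $1/2+t$ and $1/2-t$, where $t\ge c/\ln^3(8d)$. Consequently, any classifier chosen from these moments alone has ratio at least $1+c/\ln^3(8d)$ for one of them.*

*Proof.* Let $\omega=2\ln(8d)$, and define

$$u(s)=\tanh^{2d}(s/4)\left(e^{-(s-\omega)^2}-e^{-(s+\omega)^2}\right),\qquad w(y)=\int_{\mathbb R}u(s)\sin(sy)\,ds.$$

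Since $u$ is odd, $w(y)=-i\int u(s)e^{isy}ds$. In the strip $|\operatorname{Im}s|\le2$ we have $|\tanh(s/4)|\le1$. Moving the contour to $\operatorname{Im}s=\pm2$ shows that $w$, $w'$ and $w''$ are bounded in absolute value by $C\omega^2e^{-2|y|}$. As $u$ vanishes to order greater than $d$ at zero, the moments of $w$ of orders $0,\dots,d$ vanish.

On $[\omega,\omega+1]$ we have $\tanh^{2d}(s/4)\ge(1-1/(4d))^{2d}\ge1/2$. Also $u(s)/s\ge0$ everywhere. Therefore

$$\int_0^\infty w(y)\,dy=\int_{\mathbb R}\frac{u(s)}s\,ds\ge\frac c\omega.$$

Let $f_0$ be the density proportional to $e^{-\sqrt{1+y^2}}$. Then $-(\ln f_0)''=(1+y^2)^{-3/2}\ge ce^{-|y|}$, while $w/f_0$ and its first two derivatives are bounded by $C\omega^2e^{-|y|}$. For a small absolute constant $c'$, the functions $f_0\pm c'\omega^{-2}w$ are therefore positive and log-concave. They are the required densities. $\square$

## 3 Classifiers with Few Features

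We now turn to the other remedy, and allow any way of combining linear classifiers.

**Definition 1.** *A classifier has $k$ features if it has the form $h(x)=H(w_1\cdot x,\dots,w_k\cdot x)$. The vectors $w_i$ and the function $H$ are arbitrary and may depend on $\nu$.*

This includes weighted committees of $k$ linear classifiers, decision trees with $k$ linear splits, and neural networks of any depth whose input is read by $k$ linear units.

### 3.1 A Lower Bound

**Theorem 4.** *Let $\nu$ be uniform on the simplex $\{\theta\in\mathbb R^n:\theta_i\ge0,\ \sum_i\theta_i\le1\}$. Every classifier $h$ with $k$ features satisfies*

$$\rho(h)\ge e-1-\frac{e(k+1)}n.$$

The simplex has $n$ almost orthogonal skewed directions, and a few features must nearly miss one of them.

*Proof.* We may assume $k+1<n$. Let $\Pi$ be the orthogonal projection onto the span of $w_1,\dots,w_k$ and $(1,\dots,1)$. Its trace is at most $k+1$, so some diagonal entry $\alpha=\Pi_{ii}$ is at most $(k+1)/n$.

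Put $x=e_i-\Pi e_i$, where $e_i$ is the $i$th coordinate vector. Then $h(x)=h(-x)$, and

$$\sum_jx_j=0,\qquad x_i=1-\alpha,\qquad\sum_{j\ne i}x_j^2=\alpha(1-\alpha).$$

The direction of $\theta$ has the same law as the direction of a vector $\xi$ of independent standard exponentials. We can write

$$\frac{\xi\cdot x}{1-\alpha}=\xi_i-1+Z,$$

where $Z$ is independent of $\xi_i$ and has mean zero and variance $\alpha/(1-\alpha)$. By (2),

$$p(x)=E\min(1,e^{Z-1})\le\frac{E(1+Z+Z^2)}e=\frac1{e(1-\alpha)}.$$

On one of $x$ and $-x$, the classifier errs with probability $1-p(x)$, while the Bayes error is at most $p(x)$. Hence $\rho(h)\ge1/p(x)-1\ge e(1-\alpha)-1$. $\square$

The bound is not caused by ties. For every small vector $v$, the instances $x+v$ and $-x+v$ have equal features and give almost the same ratio.

Nor is a special prior needed. Compress the positive orthant toward its axis by a linear map. The resulting cone, intersected with the unit ball, is the version space of $n$ labeled instances. After undoing the map, its uniform measure converges in total variation to that of a dilate of our simplex. Small spherical simplices are used in the same way in [7].

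### 3.2 A Nearly Matching Upper Bound

**Theorem 5.** *If $C\ln^2(2n)\le k\le n$, then every posterior on $\mathbb R^n$ admits a classifier $h$ with $k$ features such that*

$$\rho(h)\le e-1-\frac{c\,k/n}{\ln^2(en/k)}.$$

One feature is the center of gravity, and the others are random. We will show that the instances on which the BPM is nearly worst lie close to a set of small Gaussian width, so that random features can recognize them.

We first need a stability estimate for Grünbaum's inequality in terms of the third moment. For geometric stability estimates, see Groemer [14]. Let $\beta(s)=s\ln^2(e^2+1/s)$, with $\beta(0)=0$. This function is increasing, and $r\beta(s/r)\le\beta(s)$ for $0<r\le1$.

**Lemma 3.** *Let $Y$ be log-concave with mean zero, variance one and quantile function $Q$. Put $\Delta=-Q(1/e)$. Then $\Delta\ge0$, and for an absolute constant $C_1$,*

$$EY^3\le-2+C_1\beta(\Delta),\qquad Q(1/e+\gamma)\le-\Delta+C_1\gamma\quad(0\le\gamma\le1/10).$$

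*Proof.* Let $\tau(u)=-Q(e^{-u})$. It is the inverse of the increasing convex function $y\mapsto-\ln\Pr[Y\le-y]$, so it is increasing and concave. If $\xi$ is a standard exponential, then $W=\tau(\xi)$ has the law of $-Y$. Jensen's inequality gives $\Delta=\tau(1)\ge0$.

By Chebyshev's inequality, $|\tau|\le C$ on $[1/4,1]$. By concavity, the slopes of $\tau$ on $[1/2,\infty)$ are then at most $C$. This proves the bound on $Q$.

Let $a=\tau'(1)$ and $L=\Delta+a(\xi-1)$. Then $L\ge W$ and $E(L-W)=\Delta$. By (A2), the variable $M=|L|+|W|$ satisfies $\Pr[M>s]\le Ce^{-cs}$. For $j=2,3$ and $s\ge1$,

$$|EL^j-EW^j|\le jE[(L-W)M^{j-1}]\le3\Delta s^2+3E[M^3;M>s].$$

Taking $s=C\ln(e^2+1/\Delta)$ bounds this by $C\beta(\Delta)$. If $\Delta=0$, then $L=W$ and the same bound holds.

Since $EL^2=\Delta^2+a^2$ and $EW^2=1$, we get $|a-1|\le C\beta(\Delta)$. Since $EL^3=\Delta^3+3\Delta a^2+2a^3$, we get $EW^3\ge2-C\beta(\Delta)$. $\square$

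For $x\ne0$, let $-\Delta(x)$ be the $1/e$-quantile of $X\cdot x$, and let $\kappa(x)=E(X\cdot x)^3$. For $0<\gamma\le1/10$, define the cone

$$\mathcal C_\gamma=\{x\ne0:\ p(x)>1-1/e-\gamma\}.$$

The quantile bound in lemma 3 gives

$$\mu\cdot x>\Delta(x)-C_1\gamma|x|\qquad(x\in\mathcal C_\gamma).\tag{4}$$

By (1), a classifier equal to $+1$ on $\mathcal C_\gamma$ and to $-1$ on $-\mathcal C_\gamma$ has ratio at most

$$\frac e{1+e\gamma}-1\le e-1-\gamma.\tag{5}$$

*Proof (of theorem 5).* For a unit vector $u$, put $\Phi(u)=-\frac12E[(X\cdot u)^2X]$, and let

$$\mathcal T=\{s\Phi(u):\ 0\le s\le1,\ |u|=1\}.$$

By (A3) and (B1), we have $|\Phi(u)|\le1$, and $\kappa$ is 6-Lipschitz on the unit ball. Lemma 3 gives

$$|u-\Phi(u)|^2\le2+\kappa(u)\le C_1\beta(\Delta(u)).$$

By scaling, whenever $0<|z|\le1$ and $\Delta(z)\le\eta$,

$$\operatorname{dist}(z,\mathcal T)^2\le C_1\beta(\eta),\qquad\kappa(z)\le-2|z|^3+C_1\beta(\eta).\tag{6}$$

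Next we bound the width of $\mathcal T$, using a third-moment estimate of the kind introduced by Eldan [15]. Let $A_i=E[X_iXX^\top]$. For a unit vector $u$, let $M=E[(u\cdot X)XX^\top]$. The Cauchy–Schwarz and Poincaré inequalities give

$$u^\top\Big(\sum_iA_i^2\Big)u=\|M\|_{HS}^2=E[(u\cdot X)X^\top MX]\le\sqrt{\operatorname{Var}(X^\top MX)}\le2\sqrt K\,\|M\|_{HS}.$$

Hence $\|\sum_iA_i^2\|\le4K$. For a standard Gaussian vector $Z$, (B2) and (A4) yield

$$E\sup_{w\in\mathcal T}|Z\cdot w|=\frac12E\Big\|\sum_iZ_iA_i\Big\|\le\sqrt{2K\ln(2n)}\le C\ln(2n).$$

Apply (B3) to $\mathcal T+\mathcal T$ and to the unit ball. By Markov's inequality, there is a $(k-1)\times n$ matrix $G$ with

$$\|G\|\le C\sqrt n,\qquad|Gw|\ge\sqrt{k-1}\,|w|-C\ln(2n)\quad(w\in\mathcal T+\mathcal T).\tag{7}$$

Our features are $\Lambda x=(\mu\cdot x,Gx)$. For a small absolute constant $c_0$, set

$$\gamma=\frac{c_0\,k/n}{\ln^2(en/k)},\qquad\eta=2C_1\gamma.$$

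Then $\beta(\eta)\le Cc_0\ln^2(1/c_0)\,k/n$. We claim that $\Lambda(\mathcal C_\gamma)$ and $\Lambda(-\mathcal C_\gamma)$ are disjoint.

Otherwise there are $x,z\in\mathcal C_\gamma$ with $\Lambda(x+z)=0$. We may assume $1=|x|\ge|z|$. Adding (4) for $x$ and for $z$ gives $\Delta(x)+\Delta(z)\le\eta$, so (6) applies to both. For small $c_0$,

$$\kappa(x)-\kappa(-z)=\kappa(x)+\kappa(z)\le-1,$$

and hence $|x+z|\ge1/6$.

Also by (6), some $w\in\mathcal T+\mathcal T$ lies within $C\sqrt{\beta(\eta)}$ of $x+z$. Since $G(x+z)=0$, the two bounds in (7) imply

$$\frac{\sqrt{k-1}}6\le C\ln(2n)+C\sqrt{n\beta(\eta)}.$$

This is false when $c_0$ is small enough and $k/\ln^2(2n)$ is large enough, which proves the claim.

Let $h(x)=1$ exactly when $\Lambda x\in\Lambda(\mathcal C_\gamma)$. The theorem follows from (5). $\square$

### 3.3 Degrees Two and Three

The same arguments locate the first degree that improves on the BPM in high dimension.

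**Corollary 1.** *For the posterior of theorem 4, every classifier of degree two has ratio at least $e-1-2e/n$. On the other hand, there are absolute constants $b,c>0$ such that, for every posterior, the sign of the cubic*

$$P(x)=E[\theta\cdot x]\operatorname{Var}(\theta\cdot x)-b\,E\big(\theta\cdot x-E[\theta\cdot x]\big)^3$$

*has ratio at most $e-1-c$.*

The cubic has the form of the classical skewness correction from the mean to the median [16].

*Proof.* A quadratic polynomial with linear part $w\cdot x$ takes equal values at $x$ and $-x$ whenever $w\cdot x=0$. This is all that the proof of theorem 4 uses when $k=1$.

For the cubic, lemma 3 provides an absolute $b>0$ such that, for unit $x$, $\Delta(x)\le3b$ implies $\kappa(x)\le-1$. Since $\kappa(x)\le2$ by (A3), we have $\Delta(x)-b\kappa(x)\ge b$ for every unit $x$.

Let $\gamma=\min(b/C_1,1/10)$. By (4), every unit $x\in\mathcal C_\gamma$ satisfies $P(x)=\mu\cdot x-b\kappa(x)>0$. As $P$ is odd and homogeneous, (5) completes the proof. $\square$

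## 4 Summary and discussion

For log-concave posteriors, the factor $e-1$ of [1] is asymptotically optimal in the worst case among all classifiers that read $o(n)$ linear features, and among all quadratic classifiers. It is not optimal among cubics, and polynomials of bounded degree bring it arbitrarily close to one in every dimension.

Two gaps remain. For bounded $K$, the degree needed for the factor $1+\varepsilon$ lies between orders $\varepsilon^{-1/3}$ and $\varepsilon^{-1}\ln(2/\varepsilon)$, and we have not determined the exponent. We also do not know whether the factor $\ln^2(en/k)$ in theorem 5 can be removed.

Our results concern the form of the classifier. We make no claim about the cost of computing it.

## References

1. Gilad-Bachrach, R., Navot, A., Tishby, N.: Bayes and Tukey meet at the center point. In: COLT (2004)
2. Herbrich, R., Graepel, T., Campbell, C.: Bayes point machines. J. Mach. Learn. Res. **1** (2001)
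3. Grünbaum, B.: Partitions of mass-distributions and of convex bodies by hyperplanes. Pacific J. Math. **10** (1960)
4. Caplin, A., Nalebuff, B.: Aggregation and social choice: a mean voter theorem. Econometrica **59** (1991)
5. Klartag, B.: Logarithmic bounds for isoperimetry and slices of convex sets. Ars Inveniendi Analytica (2023)
6. Li, S., Zadik, I.: Functional inequalities from the fundamental limits of Bayesian estimation. arXiv:2611.05831 (2026)
7. Myroshnychenko, S., Ryabogin, D., Tatarko, K., Yaskin, V.: The spherical Grünbaum inequality. arXiv:2607.16924 (2026)
8. Gilad-Bachrach, R., Burges, C.J.C.: Classifier selection using the predicate depth. J. Mach. Learn. Res. **14** (2013)
9. Vapnik, V., Chervonenkis, A.: On the uniform convergence of relative frequencies of events to their probabilities. Theory Probab. Appl. **16** (1971)
10. Kalai, A., Klivans, A., Mansour, Y., Servedio, R.: Agnostically learning halfspaces. SIAM J. Comput. **37** (2008)
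11. Kane, D., Klivans, A., Meka, R.: Learning halfspaces under log-concave densities: polynomial approximations and moment matching. In: COLT (2013)
12. Lubinsky, D.: A survey of weighted polynomial approximation with exponential weights. Surv. Approx. Theory **3** (2007)
13. Lyons, T., Zheng, W.: A crossing estimate for the canonical process on a Dirichlet space and a tightness result. Astérisque **157–158** (1988)
14. Groemer, H.: Stability theorems for two measures of symmetry. Discrete Comput. Geom. **24** (2000)
15. Eldan, R.: Thin shell implies spectral gap up to polylog via a stochastic localization scheme. Geom. Funct. Anal. **23** (2013)
16. Haldane, J.B.S.: The mode and median of a nearly normal distribution with given cumulants. Biometrika **32** (1942)
17. Lovász, L., Vempala, S.: The geometry of logconcave functions and sampling algorithms. Random Struct. Algorithms **30** (2007)
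18. Bubeck, S., Eldan, R.: The entropic barrier: a simple and optimal universal self-concordant barrier. In: COLT (2015)
19. Bakry, D., Gentil, I., Ledoux, M.: Analysis and Geometry of Markov Diffusion Operators. Springer (2014)
20. Banach, S.: Über homogene Polynome in $(L^2)$. Studia Math. **7** (1938)
21. Tropp, J.: An introduction to matrix concentration inequalities. Found. Trends Mach. Learn. **8** (2015)
22. Liaw, C., Mehrabian, A., Plan, Y., Vershynin, R.: A simple tool for bounding the deviation of random matrices on geometric sets. In: Geometric Aspects of Functional Analysis. Springer (2017)

## A Log-Concave Measures

We use the following known results.

- **(A1)** Linear images and convolutions of log-concave measures are log-concave. The distribution function of a log-concave variable is log-concave [17].
- **(A2)** A log-concave variable $Y$ with variance $\sigma^2$ has density at most $1/\sigma$. Moreover, $\Pr[|Y|>s\|Y\|_2]\le Ce^{-cs}$ for all $s>0$ [17].
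- **(A3)** A centered log-concave variable satisfies $|EY^3|\le2(EY^2)^{3/2}$ [18].
- **(A4)** A log-concave measure on $\mathbb R^n$ with covariance $I$ has Poincaré constant at most $C\ln(2n)$ [5].
- **(A5)** Poincaré constants are subadditive under convolution, and the standard Gaussian has constant one. Let $e^{-U}$ be a probability density with $U$ smooth, $\nabla U$ Lipschitz and Poincaré constant $K'$. The diffusion $dX_s=-\nabla U(X_s)ds+\sqrt2\,dB_s$, started from this density, is stationary and reversible. For every square-integrable $f$, it satisfies $\operatorname{Var}E[f(X_T)\mid X_0]\le e^{-2T/K'}\operatorname{Var}f(X_0)$ [19].

## B Tensors and Gaussian Matrices

Below, $Z$ is a standard Gaussian vector in $\mathbb R^n$ and $\|\cdot\|$ is the operator norm.

- **(B1)** A symmetric trilinear form $A$ on Euclidean space satisfies $|A(u,v,w)|\le\sup_{|x|=1}|A(x,x,x)|$ for all unit vectors $u,v,w$ [20].
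- **(B2)** Symmetric $n\times n$ matrices $A_1,\dots,A_n$ satisfy $E\|\sum_iZ_iA_i\|\le\big(2\ln(2n)\,\|\sum_iA_i^2\|\big)^{1/2}$ [21].
- **(B3)** If $G$ is an $m\times n$ matrix of independent standard Gaussians and $\mathcal U\subset\mathbb R^n$ is bounded, then $E\sup_{w\in\mathcal U}\big||Gw|-\sqrt m\,|w|\big|\le C\,E\sup_{w\in\mathcal U}|Z\cdot w|$ [22].
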